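# ON THE NUMBER OF REVERSE SHRINKAGE PHASES AND SHRINKAGE OVERSHOOTS

Claude

*Autonomous unpublished manuscript*

Under a squared Euclidean norm penalty, a component of a shrinkage estimate can move away from the prior mean ("reverse shrinkage") or cross it ("overshoot") as the penalty grows. We ask how often this can happen to a single test taker. In a linear model with $p$ dimensions, the largest possible number of either event, summed over the components, is exactly $(p-1)^2$. Logistic models behave differently. For fixed $p$, we construct tests with $k$ items and strictly positive loadings in which one component has of order $k^p$ phases of reverse shrinkage ($p\ge2$), and tests in which it has of order $k^{p-1}$ overshoots ($p\ge3$). Both orders are optimal up to logarithmic factors, provided that the item parameters, the reciprocal of the penalty and the reciprocal size of the counted events are polynomially bounded in $k$. In two dimensions, positive loadings permit at most one overshoot.

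Key words: shrinkage, MAP, ridge trace, regularization path, multidimensional item response theory.

## 1. Introduction

Suppose that Anna takes an intelligence test with three dimensions and obtains the maximum likelihood estimates 127, 97 and 61. An independent normal prior centered at 100 changes these to 99.3, 109.6 and 91.2. A much tighter prior gives 101.0, 101.1 and 100.4. Her responses are the same throughout, yet her first ability has crossed the population mean twice and each of the others has crossed it once. The test behind these numbers is given in Sect. 2.1. Could a longer test produce more crossings?

Jordan (2023) gave conditions under which reverse shrinkage and overshoot occur in linear models. He also showed that, in two dimensions, the scoring direction of an item can change with the penalty. For log-concave models with positive predictors, such as the compensatory logistic model, he argued informally that similar effects should be expected. These results establish or suggest a single occurrence. We determine how many occurrences are possible.

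| Model with positive loadings | Reverse shrinkage phases | Overshoots |
|---|---|---|
| Linear, all components together | $(p-1)^2$ | $(p-1)^2$ |
| Logistic, $p=2$, one component | $k^{2+o(1)}$ | at most $1$ |
| Logistic, fixed $p\ge3$, one component | $k^{p+o(1)}$ | $k^{p-1+o(1)}$ |

The table shows worst cases. In the entries involving $k$, the upper bounds require the polynomial restrictions mentioned in the abstract, which are stated precisely in Corollary 1.

Two lines of earlier work are closest. Zhang and McDonald (2005) studied linear ridge coefficients as rational functions of the penalty. This form immediately limits each coefficient to $p-1$ sign changes, and hence the total to $p(p-1)$. Theorem 1 gives the exact total.

In the second line, Gärtner, Jaggi and Maria (2012) constructed support vector machine paths with exponentially many linear pieces, and Mairal and Yu (2012) found the exact worst case, $(3^p+1)/2$ pieces, for the lasso. In these exponential examples the dimension grows in proportion to the number of observations. Tests, however, have few dimensions and many items. Our concern is therefore the exponent of $k$ for fixed $p$, and we count actual reversals of one coordinate. The triangular matrix in our construction is due to Murty (1978), and the same pattern appears in the example of Mairal and Yu. We combine it with the familiar device of composing sawtooth functions (e.g., Telgarsky, 2016). For arbitrary smooth convex losses, the path can have infinite length already in the plane (Bolte & Pauwels, 2022).

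Section 2 contains the results and proofs, Sect. 3 a geometric explanation, and Sect. 4 consequences and limitations.

## 2. Theoretical Analysis

We fix the responses of one test taker, write $l(\beta)$ for the log-likelihood and use the prior $N(0,t^{-1}I)$. The maximum a posteriori estimate (MAP) is

$$\hat\beta(t):=\arg\max_{\beta\in\mathbb R^p}\Big(l(\beta)-\frac t2\|\beta\|^2\Big),\qquad t>0 .$$

A *reverse shrinkage phase* of the $j$-th component is a maximal open interval on which $|\hat\beta_j|$ is strictly increasing. An *overshoot* is a change of sign of $\hat\beta_j$.

We also need to measure size. A component has *$N$ phases of size $\delta$* in a range of penalties if that range contains $2N-1$ nonoverlapping intervals over which $|\hat\beta_j|$ alternately gains and loses at least $\delta$, beginning with a gain. It has *$N$ overshoots of size $\delta$* if the range contains $t_0<\dots<t_N$ at which $\hat\beta_j$ alternates in sign and $|\hat\beta_j|\ge\delta$.

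### 2.1. Case 1: Linear Model

For a $k\times p$ loading matrix $X$ of full column rank, the MAP is $\hat\beta(t)=(X^TX+tI)^{-1}X^Ty$.

**Theorem 1.** *Let $p\ge2$.*

*(a) For every $X$ and $y$, the components together have at most $(p-1)^2$ reverse shrinkage phases and at most $(p-1)^2$ overshoots.*

*(b) Both bounds are attained by a $(p+1)\times p$ matrix $X$ with strictly positive entries and the unit vector $y=e_{p+1}$.*

*Remark.* For $y=e_i$, the signs of $\hat\beta(t)$ are the scoring directions of item $i$. Hence $(p-1)^2$ is also the largest total number of changes in the scoring directions of one item. Theorem 6 of Jordan (2023) exhibits one change for $p=2$.

*Proof.* We use a form of Descartes' rule. Let $\alpha>0$ and $0<\lambda_1<\dots<\lambda_r$. Then a nonzero function $f(t)=\sum_l a_l(\lambda_l+t)^{-\alpha}$ has at most as many positive zeros as $(a_l)$ has sign changes. This is clear if there is no sign change. Otherwise, discard vanishing coefficients and choose $\lambda$ strictly between two consecutive $\lambda_l$ whose coefficients differ in sign. The derivative of $(\lambda+t)^\alpha f(t)$ is a positive multiple of $\sum_l a_l(\lambda_l-\lambda)(\lambda_l+t)^{-\alpha-1}$, whose coefficients have one sign change fewer. Rolle's theorem and induction give the claim.

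(a) Write $X^Ty=z_1+\dots+z_r$, where the $z_l$ are nonzero eigenvectors of $X^TX$ with eigenvalues $\lambda_1<\dots<\lambda_r$. Then

$$\hat\beta(t)=\sum_l\frac{z_l}{\lambda_l+t},\qquad \hat\beta'(t)=-\sum_l\frac{z_l}{(\lambda_l+t)^2}.$$

Let $s_j$ be the number of sign changes among the $j$-th entries of $z_1,\dots,z_r$. Each overshoot of $\hat\beta_j$ starts a reverse shrinkage phase. Since $\hat\beta_j(t)\to0$, each phase ends at a zero of $\hat\beta_j'$. Both counts are therefore at most $s_j\le p-1$.

If $s_j=p-1$, then $r=p$, and the normalized $z_l$ are the columns of an orthogonal matrix whose $j$-th row strictly alternates in sign. Two such rows cannot be orthogonal. Hence $\sum_js_j\le(p-1)+(p-1)(p-2)=(p-1)^2$.

(b) The equation $\sum_{l=1}^p1/(\xi-l)=1$ has roots $\xi_j\in(j,j+1)$ for $j<p$ and a root $\xi_p>p$. By partial fractions, the vectors $(1/(\xi_j-l))_{l\le p}$ are pairwise orthogonal (cf. Bunch, Nielsen & Sorensen, 1978). Let $U$ be the orthogonal matrix whose $j$-th row is proportional to $((-1)^l/(\xi_j-l))_{l\le p}$ and has a positive last entry. No entry of $U$ vanishes. Its last row has $p-1$ sign changes and every other row has $p-2$.

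With $U_l$ denoting the columns of $U$, put $A:=\sum_lQ^{2l}U_lU_l^T$ and $b:=\sum_lQ^lU_l$. As $Q\to\infty$,

$$Q^l(A+Q^{2l}I)^{-1}b\to\tfrac12U_l,\qquad Q^{-p}b\to U_p,\qquad Q^{-p}A^{1/2}\to U_pU_p^T .$$

For large $Q$, the path $(A+tI)^{-1}b$ thus takes the sign patterns of $U_1,\dots,U_p$ in this order, which requires $(p-1)^2$ overshoots. Moreover, $b$ and $A^{1/2}$ have positive entries. For small $\eta>0$, so does $(A-\eta^2bb^T)^{1/2}$. Appending the row $\eta b^T$ to this matrix yields $X$ with $X^TX=A$ and $X^Te_{p+1}=\eta b$. □

*The Introductory Example.* Anna's test has the loading matrix

$$X=\begin{pmatrix}4.6&4.2&2.4\\4.2&4.9&1.8\\2.4&1.8&1.6\end{pmatrix},$$

and her estimates differ from 100 by

$$\frac{15}{1+100t}(2,-1,-2)+\frac5{1+t}(-1,2,-2)+\frac{100}{100+t}(2,2,1).$$

The values in Sect. 1 belong to $t=0$, $0.2$ and $100$. By Theorem 1, no three-dimensional linear test exceeds her four overshoots.

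### 2.2. Case 2: Log-Concave Models in Two Dimensions

Now let $l(\beta)=\sum_{i=1}^kl_i(x_i^T\beta)$, with twice continuously differentiable $l_i$ and $l_i''<0$. For $p=2$, the linear bound on overshoots extends to this class.

**Theorem 2.** *If $p=2$ and all loadings are nonnegative, the two components together have at most one overshoot.*

*Proof.* Let $b(t)$ maximize $l(0,b)-tb^2/2$. Its sign is that of $\partial_2l(0,0)$, and $b'=-b/(t-\partial_2^2l)$, so $b$ is monotone. Hence

$$\psi(t):=\sum_ix_{i1}\,l_i'(x_{i2}b(t))$$

is monotone too. The gradient of the log-posterior at $(0,b(t))$ is $(\psi(t),0)$. If $\psi(t)=0$, this point is the MAP. Otherwise concavity gives $\psi(t)\hat\beta_1(t)>0$. Thus the sign of $\hat\beta_1$ is monotone in $t$, and by symmetry so is that of $\hat\beta_2$.

If both signs changed, there would be estimates $\beta=\hat\beta(t)$ and $\tilde\beta=\hat\beta(\tilde t)$ with $\beta^T\tilde\beta<0$. But $\nabla l(\hat\beta(t))=t\hat\beta(t)$ and concavity imply $(t\beta-\tilde t\tilde\beta)^T(\beta-\tilde\beta)\le0$. This says that $(t+\tilde t)\beta^T\tilde\beta\ge t\|\beta\|^2+\tilde t\|\tilde\beta\|^2\ge0$, a contradiction. □

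### 2.3. Case 3: Logistic Model with Positive Predictors

In a logistic test, item $i$ is solved ($y_i=1$) with probability $P_i(\beta)=\sigma(x_i^T\beta+\mu_i)$, where $\sigma(z)=1/(1+e^{-z})$. The MAP is determined by

$$t\hat\beta(t)=g(\hat\beta(t)),\qquad g(\beta):=\sum_i(y_i-P_i(\beta))\,x_i. \tag{1}$$

**Theorem 3.** *Let $p\ge2$, $n\ge2$ and $0<\varepsilon\le1/2$. There are a logistic test with $k=pn$ items and strictly positive loadings, and a response pattern, such that the following holds.*

*(a) The last component has $(n-1)n^{p-1}$ reverse shrinkage phases of size $1/\varepsilon$ in $1-\varepsilon\le t\le1$.*

*(b) The test consists of $p$ subscales of $n$ items, one for each dimension. Every cross-loading of an item is at most $\varepsilon$ times its main loading.*

*(c) All $\|x_i\|$ and $|\mu_i|$ are at most $k^\kappa$, where $\kappa$ depends only on $p$ and $\varepsilon$.*

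*Remark.* The effect thus occurs arbitrarily close to simple structure, and under an arbitrarily small change of the standard normal prior.

We need two lemmas. Put $m:=2n-1$ and $d_l:=m^{-l}$. On $[0,1]$, define

$$T_0(s):=s,\qquad T_l(s):=\operatorname{dist}(s,2d_l\mathbb Z),\qquad u_l^\circ:=\tfrac12(T_{l-1}+T_l)\qquad(1\le l\le p).$$

Let $S_l(u)$ be the subdifferential of $d_l\sum_{i=1}^{n-1}(u-id_l)_+$. Its graph is a staircase. Let $M$ be the lower triangular $p\times p$ matrix with ones on the diagonal and twos below it, and let $\mathbf 1$ be the vector of ones.

**Lemma 1.** *Let $s\in[0,1]$. If $h_l\in S_l(u_l)$ for all $l$ and $\|u+Mh-s\mathbf 1\|_\infty\le\eta$, then $|u_l-u_l^\circ(s)|\le3^{l-1}\eta$ for all $l$.*

*Proof.* Every real $r_l$ has a unique representation $r_l=u_l+h_l$ with $h_l\in S_l(u_l)$, and both summands are nondecreasing 1-Lipschitz functions of $r_l$. The interval $[0,d_{l-1}]$ splits into $m$ pieces of length $d_l$. On $[2id_l,(2i+1)d_l]$ we have $h_l=id_l$, and on $[(2i-1)d_l,2id_l]$ we have $u_l=id_l$. In both cases $u_l-h_l=\operatorname{dist}(r_l,2d_l\mathbb Z)$.

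For $\eta=0$ the equations read $r_l=s-2\sum_{j<l}h_j$, that is, $r_1=s$ and $r_{l+1}=u_l-h_l$. Since $T_{l-1}(s)\equiv\pm s$ modulo $2d_l$, induction gives $r_l=T_{l-1}(s)$ and $u_l-h_l=T_l(s)$. Hence $u_l=u_l^\circ(s)$.

For general $\eta$, the errors $\Delta_l:=|r_l-T_{l-1}(s)|$ satisfy $\Delta_l\le\eta+2\sum_{j<l}\Delta_j$. Therefore $|u_l-u_l^\circ(s)|\le\Delta_l\le3^{l-1}\eta$. □

**Lemma 2.** *Let $f$ and $f+e$ be convex functions on $\mathbb R^p$ such that $|e(\beta)-e(\beta')|\le E(1+\|\beta-\beta'\|)$ for all $\beta,\beta'$. After adding $t\|\beta\|^2/2$ to both functions, their minimizers are at most $1+E/t$ apart.*

*Proof.* Let $\Delta$ be the distance. By strong convexity, each penalized function exceeds its minimum by at least $t\Delta^2/2$ at the minimizer of the other. Adding the two inequalities gives $t\Delta^2\le E(1+\Delta)$, which implies the claim. □

*Proof of Theorem 3.* Constants in $O(\cdot)$ depend only on $p$. Put $\rho:=\varepsilon d_p/C_0$, where $C_0\ge2$ is sufficiently large in terms of $p$. Every $O(\rho^2)$ term below is then as small a fraction of $d_p$ as we need.

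*Step 1: The subscales.* The loadings of subscale $l$ will be positive multiples of the $l$-th row $w_l$ of the matrix $W$ given by

$$W_{lj}=\tfrac34\rho^{\,l-j}\quad(j<l),\qquad W_{ll}=1,\qquad W_{lj}=5(\rho/4)^{j-l}\quad(j>l).$$

This ensures (b). Let $D:=\operatorname{diag}(1,\rho,\dots,\rho^{p-1})$, and let $L$ have ones on the first subdiagonal and zeros elsewhere. Comparing entries gives

$$F:=D^{-1}WD=(I-L/4)(I-L)^{-1}+O(\rho^2),$$
$$G:=D^{-1}W^TD=(I+L)(I-L/4)^{-1}+O(\rho^2).$$

As $M=(I+L)(I-L)^{-1}$, we obtain $FG=M+O(\rho^2)$. The vector $c:=(1,-1,1,\dots)^T$ satisfies $(I+L)c=e_1$. Hence $Mc=\mathbf 1$ and $(Gc)_p=4^{1-p}+O(\rho^2)$.

*Step 2: The items.* Define the affine map $u(\gamma):=D^{-1}W\gamma-\rho^{-2}FGc$. Subscale $l$ has $n-1$ *step items* and one *anchor item*, described by the affine functions

$$\zeta_{li}(\gamma):=\rho^{2l-2}d_l\,(u_l(\gamma)-id_l)\quad(1\le i<n),\qquad \zeta_{ln}(\gamma):=\rho^{2l-2}B_l\,(u_l(\gamma)-2c_l).$$

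Here $B_l:=\rho^{-2}-(n-1)d_l$ for odd $l$, and $B_l:=\rho^{-2}$ for even $l$. Item $(l,i)$ has the logit $R^2\zeta_{li}(\beta/R)$, where $R$ is chosen in Step 5. The test taker solves all items of the odd subscales and fails all others.

An item with logit $z$ contributes $\log(1+e^z)-yz$ to $-l$, and $0\le\log(1+e^z)-z_+\le1$. Thus $-l(\beta)-R^2\Phi(\beta/R)$ lies between $0$ and $k$, where

$$\Phi:=\sum_{l,i}\big((\zeta_{li})_+-y_{li}\zeta_{li}\big).$$

*Step 3: The path of $\Phi$.* Write $t=1/(1+\rho^2s)$ with $s\in[0,1]$, so that $1-\varepsilon\le t\le1$. Where $\|u\|_\infty<2$, the anchor terms of $\Phi$ equal $-c_l\zeta_{ln}$. Replace them by these affine functions everywhere, and let $\gamma(s)$ minimize the resulting function plus $t\|\gamma\|^2/2$. The optimality condition is

$$\gamma=(1+\rho^2s)\,W^TD(\rho^{-2}c-h),\qquad h_l\in S_l(u_l(\gamma)).$$

It gives $u=FG\,(sc-(1+\rho^2s)h)$. Since $0\le h_l\le1$, it follows that $u+Mh=s\mathbf 1+O(\rho^2)$. By Lemma 1,

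$$u(\gamma(s))=u^\circ(s)+O(\rho^2). \tag{2}$$

In particular $\|u(\gamma(s))\|_\infty<2$. So $\gamma(s)$ is a local, and hence the global, minimizer of $\Phi+t\|\gamma\|^2/2$.

Solving the definition of $u$ for $\gamma$ yields $D^{-1}\gamma=\rho^{-2}Gc+F^{-1}u$. Therefore

$$\rho^{1-p}\gamma_p(s)=\rho^{-2}(Gc)_p+v(s)+O(\rho^2),\qquad v:=e_p^T(I-L/4)^{-1}(I-L)u^\circ. \tag{3}$$

The first term is a large positive constant, so $\gamma_p(s)>0$.

*Step 4: Counting.* For $i_1,\dots,i_{p-1}\in\{0,\dots,n-1\}$, put $s_0:=\sum_{l<p}2i_ld_l$ and call $[s_0,s_0+d_{p-1}]$ a *block*. Because $2(n-1)d_j=d_{j-1}-d_j$, every $s$ in this block satisfies

$$T_l(s)=s-\sum_{j\le l}2i_jd_j\in[0,d_l]\qquad(l<p). \tag{4}$$

The $n^{p-1}$ blocks are thus disjoint subsets of $[0,1]$, and $u_1^\circ,\dots,u_{p-1}^\circ$ have slope one on them.

Each block consists of $2n-1$ intervals of length $d_p$, on which $u_p^\circ$ has the slopes $1,0,1,\dots,0,1$. The corresponding slopes of $v$ are $4^{1-p}$ and $4^{1-p}-1$. By (3), $\gamma_p$ alternately gains and loses at least $4^{-p}\rho^{p-1}d_p$ over these intervals. There are $(n-1)n^{p-1}$ losses, and any two are separated by a gain. As $t$ increases, $s$ decreases, so the losses become gains of $|\gamma_p|$ and vice versa.

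*Step 5: Return to the logistic model.* Lemma 2 gives $\|\hat\beta(t)-R\gamma(s)\|\le1+2k$. Hence (a) holds if we choose $R$ such that

$$4^{-p}\rho^{p-1}d_p\,R=1/\varepsilon+2(1+2k).$$

For fixed $p$ and $\varepsilon$, both $1/\rho$ and $R$ are bounded by powers of $n$. This proves (c). □

### 2.4. Shrinkage Overshoot

Theorems 2 and 3 show that two dimensions allow quadratically many reverse shrinkage phases but only one overshoot. A third dimension removes this protection.

**Theorem 4.** *Let $p\ge3$, $n\ge2$ and $0<\varepsilon\le1/2$. There are a logistic test with $k=pn$ items and strictly positive loadings, and a response pattern, such that the last component has $2(n-1)n^{p-2}-1$ overshoots of size $1/\varepsilon$ in $1-\varepsilon\le t\le1$. The item parameters satisfy a bound as in Theorem 3(c).*

*Proof.* To keep the previous notation, we start from the construction above in $p\ge2$ dimensions, with a larger $R$, and add one dimension and $n$ items. We must then find $2(n-1)n^{p-1}$ penalties at which $\hat\beta_{p+1}$ alternates in sign. The symbol $\beta$ continues to denote the first $p$ coordinates.

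For $q=0,\dots,n-1$, add a failed *probe item* with logit $R\,\chi_q(\beta/R)$, where

$$\chi_q(\gamma):=2u_p(\gamma)-u_{p-1}(\gamma)+qd_{p-1}-d_p/2 .$$

Its loading vector $\rho^{1-p}(2w_p-\rho w_{p-1})$ does not depend on $R$. It is strictly positive, because $2w_p-\rho w_{p-1}$ has the entries $\frac34\rho^{p-j}$ for $j\le p-2$, followed by $\rho/2$ and $2-\frac54\rho^2$.

Call the probes and the step items of subscale $p-1$ *marked*. In each block, consider the points $s=s_0+jd_p$ with $1\le j\le2n-2$. Put $i:=i_{p-1}$, and let $\pi_j$ be $1$ for odd $j$ and $0$ for even $j$. By (4),

$$u_{p-1}^\circ(s)=id_{p-1}+jd_p,\qquad 2u_p^\circ(s)-u_{p-1}^\circ(s)=\pi_jd_p-id_{p-1}.$$

By (2), exactly $i$ of the marked step functions $\zeta_{p-1,\cdot}$ are positive at $\gamma(s)$, and so are exactly $n-1-i+\pi_j$ of the $\chi_q$. The total is $n-1+\pi_j$ in every block. Also, $\zeta_{1n}(\gamma(s))<0$. In each of these cases, the relevant combination of the $u_l$ is at least $d_p/4$ from its threshold.

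Let $Y\in\{0,n-1\}$ be the number of solved marked items. Give each item $a$ the loading $4z_a/\varepsilon$ on the new dimension, where

$$z_a:=\begin{cases}1&\text{if $a$ is marked,}\\ n-\frac12-Y&\text{if $a$ is the anchor of subscale 1,}\\ 1/(8k)&\text{otherwise.}\end{cases}$$

These loadings are positive, and (1) gives

$$t\hat\beta_{p+1}(t)=\frac4\varepsilon\sum_az_a(y_a-P_a). \tag{5}$$

Hence $|\hat\beta_{p+1}|$ is bounded by a power of $n$, uniformly in $R$.

The first $p$ coordinates of the MAP minimize the negative log-posterior with the last coordinate held at $\hat\beta_{p+1}(t)$. The function $z\mapsto\log(1+e^z)-yz$ is 1-Lipschitz. So the new coordinate changes the terms of the old items by a bounded amount, and the probes add a Lipschitz function of $\beta$. Lemma 2 therefore applies to $f(\beta)=R^2\Phi(\beta/R)$ with a constant $E$ that is independent of $R$ and bounded by a power of $n$. Thus the first $p$ coordinates of $\hat\beta(t)/R$ lie within $(1+2E)/R$ of $\gamma(s)$.

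Let $R$ be a sufficiently large power of $n$. At the selected points, the logits of the marked items and of the first anchor then have the signs found above, and their probabilities $P_a$ are within $1/(24n)$ of $0$ or $1$. The $z_a$ of these items sum to at most $3n$. The remaining items contribute at most $1/8$ in absolute value to the sum in (5). That sum is therefore within $1/4$ of

$$Y-(n-1+\pi_j)+\big(n-\tfrac12-Y\big)=\tfrac12-\pi_j .$$

So $\hat\beta_{p+1}\le-1/\varepsilon$ for odd $j$ and $\hat\beta_{p+1}\ge1/\varepsilon$ for even $j$. Every block begins with an odd $j$ and ends with an even one, so the signs alternate over all $(2n-2)n^{p-1}$ points. □

*Remark.* The counts in Theorems 3 and 4 also hold for the posterior mean (EAP). If $V$ is the negative log-posterior, integration by parts and strong convexity give the standard inequality

$$p=\mathbb E\big[(\beta-\hat\beta)^T\nabla V(\beta)\mid y\big]\ge t\,\mathbb E\big[\|\beta-\hat\beta\|^2\mid y\big].$$

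For $t\ge1/2$, EAP and MAP therefore differ by at most $\sqrt{2p}$. For small $\varepsilon$, all events persist with size $1/\varepsilon-2\sqrt{2p}$.

### 2.5. Optimality of the Exponents

The next bound allows loadings of either sign.

**Theorem 5.** *Let $p\ge2$ and $K\ge\max(k,2)$. Consider a logistic test with $k$ items satisfying $\|x_i\|\le K$ and $|\mu_i|\le K$, and any response pattern. In the range $t\ge1/K$, each component has*

*(a) at most $C_p(k\log^3K)^{p-1}$ overshoots of size $1/K$;*

*(b) at most $C_p(k\log^3K)^{p}$ reverse shrinkage phases of size $1/K$.*

*The constant $C_p$ depends only on $p$.*

*Proof.* We enclose the path in a thin tube defined by polynomial inequalities and show that different events give different connected components of a subset of the tube.

Let $H(\beta):=\sum_iP_i(1-P_i)x_ix_i^T$. Differentiating (1) gives $\hat\beta'=-(H+tI)^{-1}\hat\beta$, so $\|\hat\beta\|$ is nonincreasing. Moreover, $t\|\hat\beta\|\le K^2$. Suppose that component $j$ has $N$ events of one of the two kinds, and let $J$ be the smallest interval containing the points or intervals that witness them. At the right endpoint of $J$ we have $\|\hat\beta\|\ge1/K$. Hence, throughout $J$,

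$$K^{-1}\le t\le K^3,\qquad K^{-1}\le\|\hat\beta\|\le K^3,\qquad\|\hat\beta'\|\le K^4 .$$

Put $\omega:=K^{-\nu}$, where $\nu$ is a sufficiently large absolute constant. On the ball $\|\beta\|\le K^3$, all logits lie in $[-K^5,K^5]$. Replace $\sigma$ there by the rational function of Lemma 3 (see the appendix), with error $\omega/K^3$ and degree $O(\log^3K)$. This produces $\tilde g$ and a positive semidefinite $\tilde H$, which are within $\omega$ of $g$ and $H$ on the ball. Define

$$\tau(\beta):=\frac{\beta^T\tilde g(\beta)}{\|\beta\|^2},\qquad \mathcal T:=\big\{\beta:\ K^{-1}\le\|\beta\|\le K^3,\ \|\tilde g(\beta)-\tau(\beta)\beta\|\le\omega\big\}.$$

For $t\in J$ we have

$$\hat\beta(t)\in\mathcal T\quad\text{and}\quad|\tau(\hat\beta(t))-t|\le K\omega, \tag{6}$$

$$\beta\in\mathcal T,\ \tau(\beta)=t\quad\Longrightarrow\quad\|\beta-\hat\beta(t)\|\le2K\omega. \tag{7}$$

Statement (6) follows from (1) by splitting $\tilde g-g$ into its parts parallel and orthogonal to $\hat\beta(t)$. In (7), the gradient $g(\beta)-t\beta$ of the $t$-strongly concave log-posterior has norm at most $2\omega$, so the distance to the maximizer is at most $2\omega/t$.

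(a) Let $t_0<\dots<t_N$ witness the overshoots, and put $\mathcal Z:=\mathcal T\cap\{\beta_j=0\}$. Each interval $(t_{r-1},t_r)$ contains a zero of $\hat\beta_j$, at distance at least $K^{-5}$ from both endpoints. By (6), the continuous function $\tau$ takes a value in each of these intervals on $\mathcal Z$. By (7), it takes none of the values $t_r$ on $\mathcal Z$. Thus $\mathcal Z$ has at least $N$ connected components.

(b) The derivative of $\hat\beta_j(t)^2/2$ is $\varphi(\hat\beta(t),t)$, where

$$\varphi(\beta,t):=-\beta_j\,e_j^T(H(\beta)+tI)^{-1}\beta .$$

A change of at least $1/K$ in $|\hat\beta_j|$ changes $\hat\beta_j^2/2$ by at least $K^{-3}$. By the mean value theorem, $J$ contains points $s_1<t_1<s_2<\dots<t_{N-1}<s_N$ such that this derivative is at least $K^{-6}$ at each $s_r$ and at most $-K^{-6}$ at each $t_r$.

Define $\tilde\varphi$ with $\tilde H$ in place of $H$. For $\|\beta\|\le K^3$ and $t\ge1/(2K)$, both inverse matrices have norm at most $2K$, and $H$ is $K^4$-Lipschitz. Hence there is an absolute constant $\nu_0$, independent of $\nu$, such that on this set $\varphi$ is $K^{\nu_0}$-Lipschitz and $|\tilde\varphi-\varphi|\le K^{\nu_0}\omega$. In particular, consecutive points in the above list are at least $K^{-\nu_0-11}$ apart. Put

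$$\mathcal Y:=\big\{\beta\in\mathcal T:\ \tau(\beta)\ge1/(2K),\ \tilde\varphi(\beta,\tau(\beta))\ge0\big\}.$$

For large $\nu$, (6) shows that $\mathcal Y$ contains all $\hat\beta(s_r)$ and that their values of $\tau$ are separated by the $t_r$. By (7), $\mathcal Y$ contains no point with $\tau=t_r$. Thus $\mathcal Y$ has at least $N$ connected components.

It remains to count components. The entries of $\tilde g$ and $\tilde H$ can be written over a common denominator, with all degrees $O(k\log^3K)$. By Cramer's rule, $\mathcal Z\subset\mathbb R^{p-1}$ and $\mathcal Y\subset\mathbb R^p$ are each defined by at most five weak rational inequalities of degree $O(pk\log^3K)$. In each inequality, the denominator does not vanish where the preceding inequalities hold. Multiplying by squared denominators therefore describes the same sets by polynomial inequalities. Milnor's theorem (see the appendix) now gives both bounds. □

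Taking $n=\lfloor k/p\rfloor$ and $\varepsilon=1/2$ in Theorems 3 and 4, and $K=k^\kappa$ in Theorem 5, we obtain the exponents announced in Sect. 1.

**Corollary 1.** *Fix $p\ge2$ and a constant $\kappa$ that is sufficiently large in terms of $p$. Consider logistic tests with at most $k$ items, positive loadings, and $\|x_i\|,|\mu_i|\le k^\kappa$. Count events of size $k^{-\kappa}$ in the range $t\ge k^{-\kappa}$. As $k\to\infty$, the largest possible number of reverse shrinkage phases of one component is $k^{p+o(1)}$. For $p\ge3$, the largest possible number of its overshoots is $k^{p-1+o(1)}$.*

## 3. Geometric Explanation

The exponents have a simple informal interpretation. A highly discriminating item acts like a crease in the log-likelihood along the hyperplane $x_i^T\beta+\mu_i=0$. Between the creases the gradient $g$ is almost constant. By (1), the estimate then moves straight toward the prior mean and every component shrinks. On reaching a crease, the estimate slides along it for a while, and this may amplify a component.

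Now $k$ hyperplanes divide $\mathbb R^p$ into at most of order $k^p$ cells, and they divide the hyperplane $\beta_j=0$ into at most of order $k^{p-1}$ cells. A straight line meets only $k+1$ cells. In our construction, however, each subscale makes the estimate sweep back and forth across all step items of the next one. A single path then visits a fixed proportion of all cells, although its distance from the prior mean decreases throughout. The linear model has constant curvature and lacks this mechanism.

## 4. Discussion

Linear and logistic tests share the effects described by Jordan (2023), but they differ in how often the effects can recur. In the linear model the dimension alone limits their number. In the logistic model it can grow as a power of the test length, and for reverse shrinkage this holds even close to simple structure.

This matters for sensitivity analyses. Suppose an ability is estimated above average under two values of the prior precision. In a two-dimensional compensatory test, Theorem 2 guarantees that it is not estimated below average under any value in between. In a three-dimensional logistic test, the classification can change of order $k^2$ times between two almost equal values.

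The results concern the worst case under an independent normal prior. Our logistic examples use item parameters and ability estimates far outside the usual range, so they say nothing about the frequency of repeated reversals in calibrated item pools. Theorem 5 does not cover arbitrarily small oscillations, and we do not know whether its logarithmic factors or its restrictions can be removed.

## Appendix: Auxiliary Results

We use two published theorems.

**Milnor's theorem** (Milnor, 1964, Theorem 3). *If a subset of $\mathbb R^d$ is defined by polynomial inequalities $f_1\ge0,\dots,f_r\ge0$ whose degrees sum to $\Delta$, then the sum of its Betti numbers, and hence its number of connected components, is at most $\frac12(2+\Delta)(1+\Delta)^{d-1}$.*

**Newman's theorem** (Newman, 1964). *For every $r\ge5$, some rational function of degree at most $r$ differs from $|z|$ by at most $3e^{-\sqrt r}$ on $[-1,1]$.*

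**Lemma 3.** *For $Z\ge2$ and $0<\eta\le1/2$, there is a rational function of degree $O(\log^2Z\,\log(1/\eta))$ which, on $[-Z,Z]$, takes values in $[0,1]$ and differs from $\sigma$ by at most $\eta$.*

*Proof.* Rescaling and shifting Newman's approximation gives a rational function $A$ of degree $O(\log^2Z)$ with $|z|\le A(z)\le|z|+1$ on $[-Z,Z]$. The numbers $a_\pm:=(A(z)\pm z)/2$ are nonnegative, the smaller one is at most $1/2$, and

$$\sigma(z)=\frac{e^{-a_-}}{e^{-a_-}+e^{-a_+}} .$$

Let $E_q(a):=\sum_{i\le q}a^i/i!$. For $a\ge0$ we have $0\le1/E_q(a)-e^{-a}\le2^{-q}$ (Cody, Meinardus & Varga, 1969). Indeed, the difference equals $(e^a-E_q(a))/(e^aE_q(a))$, and for $j>q$ the coefficient of $a^j/j!$ in the denominator is $\sum_{i\le q}\binom ji\ge2^q$.

Replace $e^{-a_\pm}$ by $1/E_q(a_\pm)$ in the formula for $\sigma$. The quotient remains in $[0,1]$. Since its denominator is at least $e^{-1/2}$, it changes by at most $2^{1-q}$. It suffices to take $q=\lceil\log_2(2/\eta)\rceil$. □
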